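\documentclass[10pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=32mm]{geometry}
\usepackage{float}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\textbf{The optimal algebraic transformation for full-Newton step interior-point algorithms in linearly constrained convex optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask which algebraic transformation of the centering equation allows the largest update parameter $\theta$ in a feasible full-Newton step algorithm, and we give an exact answer. In each dimension $n\ge7$, the square root function works with an explicit parameter $\theta_n\sim\sqrt{2/n}$, which gives at most $\lceil\sqrt{n/2}\,\log(n\mu^0/\epsilon)\rceil$ iterations. No transformation keeps a bounded neighborhood of the central path invariant with a larger parameter. On smooth convex problems, no rule that chooses the right-hand side of the Newton system from the past iterates saves more than one iteration in the worst case.\\
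We also treat the family $\psi(t)=t^{r/2}$, for which Kraria, Merikhi and Benterki used $\theta=e^{-2r}/\sqrt n$. Its best parameter is $(2+o(1))\min\{1/r,\sqrt{\log r/(rn)}\}$ as $r\to\infty$, uniformly in $n$.
\end{abstract}

\section{Introduction}

Primal-dual interior point methods (IPMs) with full Newton steps multiply the barrier parameter by a fixed factor $1-\theta$ and then solve one linear system. Their iteration count is therefore governed by $\theta$. For linear programming (LP) and the classical direction, the analysis of Roos, Terlaky and Vial \cite[Chapter 7]{RTV} reaches $\theta\approx1/\sqrt n$. This is the best earlier constant known to us.

In 2003, Darvay \cite{D03} obtained new directions by applying a function $\psi$ to the centering equation before linearizing it. He used $\psi(t)=\sqrt t$ and $\theta=1/(2\sqrt n)$. His algorithm was carried over to convex quadratic programming by Achache \cite{A06} and to linearly constrained convex optimization (LCCO) by Zhang, Bai and Wang \cite{ZBW}. Many other functions followed, among them $t-\sqrt t$ \cite{DPT}, the powers $t^{r/2}$ \cite{KN}, and a whole class introduced by Ill\'es, Rig\'o and T\"or\"ok \cite{IRT} and recently used for infeasible methods in \cite{LY}.

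Kraria, Merikhi and Benterki \cite{KMB} studied $\psi(t)=t^{r/2}$ for (LCCO), and asked which integer $r$ is best. They took $\theta=e^{-2r}/\sqrt n$ and concluded in favor of $r=1$. That conclusion compares sufficient conditions only. It leaves open whether the loss for $r>1$ is real, and whether some other $\psi$ beats all the powers.

We answer both questions. Let $\beta_n\in(0,1)$ and $\theta_n$ be given by
\[
\beta_n+\frac1{\beta_n}=1+\sqrt{\frac n{n-1}},\qquad \theta_n=1-\beta_n^2 .
\]
For $n\ge7$, the square root works with $\theta_n$ (Theorem \ref{t1}). No other direction does better, whatever proximity measure is used (Theorem \ref{t2}). For every $\theta>\theta_n$, the square root algorithm fails on some smooth convex problem, although all iterates before the failure are exactly feasible (Theorem \ref{t3}). For large $n$, the resulting iteration bound is smaller than those of \cite{RTV}, \cite{D03} and \cite{KMB} by the factors $\sqrt2$, $2\sqrt2$ and $e^2\sqrt2$, respectively. For the powers, the loss is real but it is not exponential in $r$ (Theorem \ref{t4}).

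The closest earlier work in spirit is that of Hildebrand \cite{H}, who computed the exact worst case of a damped primal Newton step on self-concordant functions and used it to tune path-following; see also \cite{KGT}. Those results concern the primal Newton direction, while we optimize over all primal-dual right-hand sides and over many iterations. The lower bounds of \cite{TY,ABGJ} concern the order of the iteration count and do not compare transformations. We borrow the description of a direction by a target from \cite{JRTV,D02}, the idea of building the objective after the run from \cite{NY}, and convex interpolation from \cite{THG}. Zigzagging central paths of smooth convex problems appear in \cite{GGK}.

The rest of the paper has four sections. Section \ref{s2} recalls the central path. Section \ref{s3} describes the directions and the algorithm, and defines the quantity to be optimized. Section \ref{s4} contains the results and their proofs, and Section \ref{s5} concludes.

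\section{Central path method for (LCCO)}\label{s2}

We consider the problem
\begin{equation}\label{P}
\min\{f(x):\ Ax=b,\ x\ge0\},\tag{P}
\end{equation}
where $f:\R^n\to\R$ is convex and twice continuously differentiable, $n\ge2$, and $A\in\R^{m\times n}$ has rank $m<n$. The case $m=0$, without equality constraints, is allowed. A point $(x,y,z)$ is strictly feasible if
\begin{equation}\label{feas}
Ax=b,\qquad A^Ty+z=\nabla f(x),\qquad x>0,\quad z>0 .
\end{equation}
At such a point, $f(x)$ exceeds the optimal value by at most $x^Tz$.

Operations on vectors are componentwise. We write $e_n$ for the vector of ones, $u_j$ for the $j$-th unit vector, $\|\cdot\|$ for the Euclidean norm, and $\xi^+=\max\{\xi,0\}$. The $\mu$-center is the strictly feasible point with $xz=\mu e_n$, and the $\mu$-centers form the central path. We put
\[
v=\sqrt{xz},\qquad w=\sqrt{\frac{xz}{\mu}} .
\]

\section{Darvay's technique and arbitrary search directions}\label{s3}

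Every right-hand side of the linearized centering equation can be written as $2v(h-v)$ for a unique vector $h\in\R^n$, which we call the \emph{target}. The Newton system is then
\begin{equation}\label{N}
A\Delta x=0,\qquad A^T\Delta y+\Delta z=\nabla^2f(x)\Delta x,\qquad z\Delta x+x\Delta z=2v(h-v).
\end{equation}
It has a unique solution when $x,z>0$. Darvay's technique linearizes $\psi(w^2)=\psi(e_n)$, which amounts to taking
\[
h=\sqrt\mu\,T(w),\qquad T(w)=w+\frac{p_w}2,\qquad p_w=\frac{\psi(e_n)-\psi(w^2)}{w\psi'(w^2)} .
\]
The usual proximity measure is $\Gamma(w)=\|p_w\|/2=\|T(w)-w\|$. For $\psi(t)=t^{r/2}$, the map $T$ acts on each component by
\begin{equation}\label{T}
T(w)=\frac{(r-1)w+w^{1-r}}r=w\Bigl(1-\frac{1-w^{-r}}r\Bigr).
\end{equation}
In particular, $T(w)=e_n$ for the square root, and $r=2$ is the classical direction. Below, $T$ may also be any map from a subset of $\R^n_{++}$ to $\R^n$. This includes the directions defined by kernel functions.

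\subsection{Primal-dual interior-point algorithm for (LCCO)}

\begin{algorithm}[H]
\caption{Full-Newton step algorithm with the map $T$}\label{algo}
\begin{algorithmic}
\State \textbf{Input:} $\theta\in(0,1)$, $\mu^0>0$, $0<\epsilon<n\mu^0$, a strictly feasible point $(x^0,y^0,z^0)$;
\State $(x,y,z):=(x^0,y^0,z^0)$; $\mu:=\mu^0$;
\While{$x^Tz>\epsilon$}
\State $\mu:=(1-\theta)\mu$;
\State solve (\ref{N}) with $h=\sqrt\mu\,T\bigl(\sqrt{xz/\mu}\bigr)$;
\State $(x,y,z):=(x,y,z)+(\Delta x,\Delta y,\Delta z)$;
\EndWhile
\end{algorithmic}
\end{algorithm}

The analyses of such algorithms show that some neighborhood of the central path is preserved by each iteration. The next definition keeps this requirement and leaves the shape of the neighborhood free.

\begin{definition}\label{def}
The parameter $\theta$ is \emph{admissible} for $T$ if there is a bounded set $\mathcal N\subset\R^n_{++}$, containing $e_n$, with the following property. For every linear program (\ref{P}), every strictly feasible point and every $\mu>0$ with $w\in\mathcal N$, one iteration of Algorithm \ref{algo} is well defined and gives $x_+,z_+>0$ and $\sqrt{x_+z_+/\mu_+}\in\mathcal N$, where $\mu_+=(1-\theta)\mu$.
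\end{definition}

Boundedness gives $x^Tz=O(\mu)$, on which the iteration bounds rest. Testing proximity after the update of $\mu$ rather than before it only rescales $\mathcal N$. We require invariance only for linear programs, which makes the negative results stronger. The sets that we construct are invariant for every convex $f$.

\begin{remark}\label{rem}
The step (\ref{N}) preserves the second equation of (\ref{feas}) if $f$ is quadratic, but not for a general convex $f$. In the general case, the test $x^Tz\le\epsilon$ alone does not certify optimality, a point that is not addressed in \cite{KMB}. The certificate is restored if $\nabla^2f(x)\Delta x$ is replaced in (\ref{N}) by $\nabla f(x+\Delta x)-\nabla f(x)$, at the price of a strongly convex subproblem in each iteration. Our positive results use only the third equation of (\ref{N}) and the inequality $\Delta x^T\Delta z\ge0$. Hence they hold for both steps, and also for monotone linear complementarity problems.
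\end{remark}

\section{Theoretical results}\label{s4}

\subsection{The possible Newton steps}

Given a solution of the third equation of (\ref{N}), put $s=\frac12\bigl(v\Delta x/x-v\Delta z/z\bigr)$. Then
\begin{equation}\label{step}
x_+=\frac xv(h+s),\qquad z_+=\frac zv(h-s),\qquad \Delta x^T\Delta z=\|h-v\|^2-\|s\|^2 .
\end{equation}
Conversely, each $s\in\R^n$ defines in this way a solution of that equation. For the square root, these are Darvay's identities \cite{D03}.

\begin{lemma}\label{l1}
Let $x,z>0$ and $h\in\R^n$.
\begin{enumerate}
\item[(i)] Every Newton step satisfies $\|s\|\le\|h-v\|$. We have $x_+,z_+>0$ if and only if $|s|<h$, and then $v_+^2=h^2-s^2$.
\item[(ii)] If $\|s\|=\|h-v\|$, then (\ref{step}) is the Newton step of a linear program for which $(x,0,z)$ is strictly feasible.
\item[(iii)] If $\|s\|<\|h-v\|$, there is a positive semidefinite matrix $H$ such that (\ref{step}) is the Newton step whenever $m=0$ and $\nabla^2f(x)=H$.
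\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from (\ref{step}) and $\Delta x^T\Delta z=\Delta x^T\nabla^2f(x)\Delta x\ge0$. In (ii), the vectors $\Delta x$ and $\Delta z$ are orthogonal. Choose $a\ne0$ with $a^T\Delta x=0$ and $\Delta z\in\R a$, and take $A=a^T$, $b=Ax$ and the cost vector $z$. In (iii), take $H=\Delta z\Delta z^T/(\Delta x^T\Delta z)$.
\end{proof}

We say that a step \emph{strikes} the coordinate $j$ if $s=\|h-v\|u_j$. By (ii), if $\theta$ is admissible, then any sequence of strikes starting from $w=e_n$ keeps the iterates positive and keeps $w$ in $\mathcal N$.

\begin{lemma}\label{l2}
Consider finitely many distinct points $x^k$, numbers $f_k$, vectors $g^k$ and positive semidefinite matrices $H_k$. Assume that
\begin{equation}\label{int}
f_k>f_j+(g^j)^T(x^k-x^j)\quad\text{for all }j\ne k .
\end{equation}
Then there is a convex $C^\infty$ function $f$ on $\R^n$ with $\nabla f(x^k)=g^k$ and $\nabla^2f(x^k)=H_k$ for all $k$.
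\end{lemma}

\begin{proof}
Let $\chi(\xi)=\xi^2/2$ for $0\le\xi\le\delta$, and $\chi(\xi)=\delta\xi-\delta^2/2$ for $\xi\ge\delta$. The functions
\[
F_j(x)=f_j+(g^j)^T(x-x^j)+\chi\bigl(\|H_j^{1/2}(x-x^j)\|\bigr)
\]
are convex. For small $\delta>0$, (\ref{int}) gives $F_k(x^k)>F_j(x^k)$ for $j\neq k$. So, near $x^k$, the convex function $\max_jF_j$ is a quadratic with the required derivatives. Convolve it with a smooth even probability density of small support. Near $x^k$, this only adds a constant.
\end{proof}

\subsection{The square root function}

In this subsection and the next one, $n\ge7$. The definition of $\beta_n$ is equivalent to
\begin{equation}\label{beta}
(n-1)(1-\beta_n)^2=\frac{\beta_n^2}{1+\beta_n^2}=\beta_n\omega_n,\qquad\text{where }\ \omega_n=\frac{\beta_n}{1+\beta_n^2}<\frac12 .
\end{equation}
As functions of $\beta_n\in(0,1)$, the left side decreases and the middle term increases. At $3/4$ they equal $(n-1)/16\ge3/8$ and $9/25$. Hence $\beta_n>3/4$. It also follows that $\theta_n\sim\sqrt{2/n}$. We define
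\[
\mathcal N_n=\Bigl\{w:\ 0<w\le e_n,\ \ \sum_{i=1}^n(1-w_i^2)\le1-\omega_n^2\Bigr\}.
\]

\begin{lemma}\label{l3}
Let $\psi(t)=\sqrt t$.
\begin{enumerate}
\item[(i)] If $\Gamma(w)^2\le1-\omega_n^2$, then a Newton step with the same $\mu$ gives $x_+,z_+>0$ and $w_+\in\mathcal N_n$.
\item[(ii)] If $w\in\mathcal N_n$, then $\Gamma(w/\beta_n)^2\le1-\omega_n^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\beta=\beta_n$ and $\omega=\omega_n$. In (i), we have $h=\sqrt\mu e_n$ and $\|s\|^2\le\mu(1-\omega^2)$. Lemma \ref{l1}(i) gives positivity and $w_+^2=e_n-s^2/\mu$, so $w_+\in\mathcal N_n$.

For (ii), put $a=e_n-w^2$. The function
\[
\beta^2\Gamma(w/\beta)^2=\sum_{i=1}^n\bigl(\beta^2-2\beta\sqrt{1-a_i}+1-a_i\bigr)
\]
is convex on the simplex $\{a\ge0:\ e_n^Ta\le1-\omega^2\}$, so its maximum is attained at a vertex. Its values at the vertices are $n(1-\beta)^2$ and $(n-1)(1-\beta)^2+(\beta-\omega)^2$. The second is larger, because $\beta-\omega>1/4>1-\beta$. By (\ref{beta}), it equals
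\[
\beta^2-\beta\omega+\omega^2=\beta^2(1-\omega^2).\qedhere
\]
\end{proof}

\begin{theorem}\label{t1}
Let $n\ge7$ and $\psi(t)=\sqrt t$. Then $\theta_n$ is admissible. For every convex $f$ and every starting point with $w^0\in\mathcal N_n$, Algorithm \ref{algo} with $\theta=\theta_n$ keeps $x,z>0$ and stops after at most
\[
K_n=\biggl\lceil\frac{\log(n\mu^0/\epsilon)}{-\log(1-\theta_n)}\biggr\rceil\le\biggl\lceil\sqrt{\frac n2}\,\log\frac{n\mu^0}\epsilon\biggr\rceil
\]
iterations.
\end{theorem}

\begin{proof}
The update of $\mu$ replaces $w$ by $w/\beta_n$, so $\mathcal N_n$ is invariant by Lemma \ref{l3}. Since $w\le e_n$ on $\mathcal N_n$, we have $(x^k)^Tz^k\le n(1-\theta_n)^k\mu^0$. This gives the bound $K_n$.

Put $\ell=-\log\beta_n$. Then $\sqrt{n/(n-1)}=2\cosh\ell-1\le\exp(\ell^2)$, by comparison of the power series. Therefore $1/n\le1-\exp(-2\ell^2)\le2\ell^2$, that is, $-\log(1-\theta_n)=2\ell\ge\sqrt{2/n}$.
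\end{proof}

By Lemma \ref{l3}(i), any point with $\Gamma(w)\le\sqrt3/2$ enters $\mathcal N_n$ after one step with $\mu$ unchanged.

\subsection{Optimality among all directions}

For $v\in\R^n$, let $\lambda(v)$ be its smallest component and $\tau(v)$ the mean of its $n-1$ other components. The lower bounds rest on the potential
\[
\Phi(v)=\tau(v)-\beta_n(1-\beta_n)\lambda(v).
\]
For $v\ge0$ we have $0\le\Phi(v)\le\tau(v)$. Also $\Phi(e_n)=1-\beta_n+\beta_n^2=\beta_n\sqrt{n/(n-1)}$. Hence, for $v>0$,
\begin{equation}\label{gap}
\Phi(v)\ge\beta_n^k\Phi(e_n)\quad\Longrightarrow\quad\|v\|^2>(n-1)\Phi(v)^2\ge n\beta_n^{2k+2}.
\end{equation}

\begin{lemma}\label{l4}
Let $v>0$ and $h\in\R^n$ satisfy $\|h-v\|\le\lambda(h)$. Choose $j$ with $h_j=\lambda(h)$, and put $s=\|h-v\|u_j$ and $v_+=\sqrt{h^2-s^2}$. Then
\[
\Phi(v_+)\ge\beta_n\Phi(v),
\]
and the inequality is strict if $v=e_n$.
\end{lemma}

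\begin{proof}
Write $\beta,\omega$ for $\beta_n,\omega_n$. Write $\lambda,\tau$ and $\lambda_+,\tau_+$ for the values at $v$ and at $v_+$. Only the smallest component of $h$ is lowered, so
\[
\tau_+=\tau(h)\ge h_j,\qquad\lambda_+^2=h_j^2-\|h-v\|^2 .
\]
Sorting two vectors in increasing order does not increase their distance. With the Cauchy--Schwarz inequality on the $n-1$ largest components, this gives
\[
\|h-v\|^2\ge(h_j-\lambda)^2+(n-1)(\tau-\tau_+)^2 .
\]
Since $\lambda>0$ and $h_j\le\tau_+$, we obtain $\lambda_+^2\le2\tau_+\lambda-\lambda^2-(n-1)(\tau-\tau_+)^2$. In other words,
\[
V=\bigl(\lambda_+,\ \tau_+-\lambda,\ \sqrt{n-1}\,(\tau-\tau_+)\bigr)\quad\text{satisfies}\quad\|V\|\le\tau_+ .
\]
By (\ref{beta}), the vector $U=\bigl(\omega,\ \beta\omega,\ \sqrt{n-1}\,(1-\beta)/\beta\bigr)$ has $\|U\|^2=\beta\omega+\omega/\beta=1$. Thus $U^TV\le\tau_+$. We divide by $\omega$ and use $(n-1)(1-\beta)/\beta=\omega/(1-\beta)$ to find
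\[
\lambda_++\beta(\tau_+-\lambda)+\frac{\tau-\tau_+}{1-\beta}\le\Bigl(\beta+\frac1\beta\Bigr)\tau_+ .
\]
After multiplication by $\beta(1-\beta)$, this is the stated inequality.

Equality forces $V=\tau_+U$. Then $\tau=\tau_+/\beta$ and $\lambda=(1-\beta\omega)\tau_+=\omega\tau$, which is false for $v=e_n$.
\end{proof}

A \emph{direction rule} is any function that assigns the next target $h$ to the list $(x^0,z^0),\dots,(x^k,z^k)$ of the iterates so far. It may change the transformation and the update parameter at each iteration, use weighted centers, or alternate predictor and corrector steps of prescribed lengths. It does not see the solution of (\ref{N}) before choosing $h$.

\begin{theorem}\label{t2}
Let $n\ge7$.
\begin{enumerate}
\item[(a)] If $\theta$ is admissible for some map $T$, then $\theta\le\theta_n$. Thus the square root is optimal among all transformations.
\item[(b)] Let $m=0$, $x^0=z^0=e_n$, $\mu^0=1$ and $0<\epsilon<n$. For every direction rule, there is a convex $C^\infty$ function $f$ with $\nabla f(x^0)=z^0$ on which the rule cannot reach $x^Tz\le\epsilon$ through positive iterates in fewer than $K_n-1$ iterations.
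\end{enumerate}
\end{theorem}

\begin{proof}
(a) Start from $x=z=e_n$ and $\mu=1$, and always strike a smallest component of $h$. The iterates stay positive, so $\|h-v\|<\lambda(h)$ at each step. Lemma \ref{l4} and (\ref{gap}) give $\|v^k\|^2>n(1-\theta_n)^{k+1}$ for all $k$. As $\mathcal N$ is bounded, we also have $\|v^k\|^2=O((1-\theta)^k)$. Hence $\theta\le\theta_n$.

(b) We construct at most $K_n$ steps, maintaining $\Phi(v^k)>\beta_n^k\Phi(e_n)$ for $k\ge1$. Let $h$ be the target chosen at the current iterate $(x^k,z^k)$.

If $h=v^k$, the step is zero for every Hessian, and the inequality persists. Otherwise, choose $j$ with $h_j=\lambda(h)$ and take $s=\alpha\|h-v^k\|u_j$, with $\alpha<1$ close to $1$. Lemma \ref{l1}(iii) provides a Hessian at $x^k$ that produces this step. There are two cases.
\begin{itemize}
\item If $\|h-v^k\|>\lambda(h)$, the new point is not positive, and the construction ends.
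\item If $\|h-v^k\|\le\lambda(h)$, the new point is positive. By Lemma \ref{l4}, the required strict inequality holds at $\alpha=1$. By continuity, it holds for $\alpha$ close to $1$. Since $x^{k+1}$ is an injective function of $\alpha$, we can also make it differ from all earlier points.
\end{itemize}
Each distinct point has received at most one Hessian, and we assign the zero matrix to any point that has none. Apply Lemma \ref{l2} to these points, with $f_k=\|x^k\|^2/2$ and $g^k=x^k$. On the resulting function, the rule generates the iterates just constructed. By (\ref{gap}), the positive ones satisfy $(x^k)^Tz^k>n(1-\theta_n)^{k+1}$. So $(x^k)^Tz^k\le\epsilon$ implies $k+1\ge K_n$.
\end{proof}

Part (a) uses a different linear program at each iteration. Part (b) uses one problem, but its iterates need not satisfy $z=\nabla f(x)$; see Remark \ref{rem}. For the square root, we can avoid both features.

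\begin{theorem}\label{t3}
Let $n\ge7$, $\psi(t)=\sqrt t$ and $\theta_n<\theta<1$. There are a convex $C^\infty$ function $f$ and an integer $K$ with the following property. For $m=0$ and all small $\epsilon$, Algorithm \ref{algo} started at $x^0=z^0=e_n$, $\mu^0=1$ generates strictly feasible iterates up to $(x^K,z^K)$, and $z^{K+1}$ has a negative component.
\end{theorem}

\begin{proof}
Put $\beta=\sqrt{1-\theta}<\beta_n$ and $D=(n-1)(1-\beta)^2$. By (\ref{beta}), for every real $\sigma$,
\begin{equation}\label{slack}
D+(\beta-\sigma)^2-\beta^2(1-\sigma^2)\ge D-\frac{\beta^2}{1+\beta^2}>0 .
\end{equation}
Moreover,
\begin{equation}\label{big}
(n-1)(1-\beta)>\sqrt{(n-1)\beta_n\omega_n}>\sqrt{54/25}>1 .
\end{equation}

\emph{Step 1: the iterates.} Let $\delta>0$ be small. Put $\sigma_0=1$ and $\sigma_k=1/\cosh((2k-1)\delta)$ for $k\ge1$, and define
\[
X_k=\sigma_k\exp\bigl((-1)^kk\delta\bigr),\qquad Z_k=\sigma_k\exp\bigl(-(-1)^kk\delta\bigr),
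\]
\[
x^k=\beta^k(X_k,1,\dots,1)^T,\qquad z^k=\beta^k(Z_k,1,\dots,1)^T .
\]
Write $\Delta x^k=x^k-x^{k-1}$ and $\Delta z^k=z^k-z^{k-1}$. The passage from $k-1$ to $k$ is the step (\ref{step}) with
\[
h=\beta^ke_n,\qquad s=(-1)^k\beta^k\tanh((2k-1)\delta)\,u_1 .
\]
All terms $O(\delta)$ below are uniform in the indices. We have $\sigma_k=\sigma_{k-1}+O(\delta)$, so (\ref{slack}) gives, for small $\delta$,
\begin{equation}\label{diag}
(\Delta x^k)^T\Delta z^k=\beta^{2k-2}\bigl(D+(\beta-\sigma_{k-1})^2-\beta^2(1-\sigma_k^2)\bigr)>0 .
\end{equation}
By Lemma \ref{l1}(iii), this step is produced by a positive semidefinite Hessian $H_{k-1}$.

Since $\sigma_k\to0$, there is $K$ with $D+(\beta-\sigma_K)^2>\beta^2$. In iteration $K+1$ we then have $\|h-v\|>\beta^{K+1}=h_1$. Take $s=s_1u_1$ with $h_1<s_1<\|h-v\|$. This step is produced by a positive semidefinite Hessian $H_K$, and it gives $z_1^{K+1}<0$.

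\emph{Step 2: two inequalities.} Up to $O(\delta)$, the numbers $X_k$ and $Z_k$ are the values at $t=k\delta$ of the functions $F_\pm(t)=\exp(\pm t)/\cosh2t$, in an order that alternates with $k$. These functions are Lipschitz on $[0,\infty)$, and there
\[
F_\pm^2\le\frac2{\cosh2t}\le2,\qquad0\le F_+-F_-=\frac{2\sinh t}{1+2\sinh^2t}\le\frac1{\sqrt2}.
\]
Hence $Z_k=Z_{k-2}+O(\delta)$, $X_l=Z_{l-1}+O(\delta)$, and $Z_k(\beta X_l-X_{l-1})\le1+O(\delta)$ for all $k,l$. For small $\delta$, using (\ref{big}), we obtain
\begin{align*}
\frac{(z^k-z^{k-2})^T\Delta x^l}{\beta^{k+l-3}}&=(1-\beta^2)\bigl((n-1)(1-\beta)-Z_k(\beta X_l-X_{l-1})\bigr)+O(\delta)>0,\\
\frac{(\Delta z^{l-1})^T\Delta x^l}{\beta^{2l-3}}&=D+(\beta X_l-X_{l-1})^2+O(\delta)>0 .
\end{align*}
For $j<l$, the vector $z^{l-1}-z^j$ is a sum of terms $z^k-z^{k-2}$ and at most one term $\Delta z^{l-1}$. The same argument applies with $x$ and $z$ exchanged. Therefore
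\begin{equation}\label{off}
(z^{l-1}-z^j)^T\Delta x^l\ge0,\qquad(x^{l-1}-x^j)^T\Delta z^l\ge0\qquad(j<l).
\end{equation}

\emph{Step 3: the objective.} Put $f_0=0$ and $f_k=f_{k-1}+\frac12(z^k+z^{k-1})^T\Delta x^k$. For $j<k$,
\begin{align*}
f_k-f_j-(z^j)^T(x^k-x^j)&=\sum_{l=j+1}^k\Bigl(\tfrac12(\Delta x^l)^T\Delta z^l+(z^{l-1}-z^j)^T\Delta x^l\Bigr),\\
f_j-f_k-(z^k)^T(x^j-x^k)&=\sum_{l=j+1}^k\Bigl(\tfrac12(\Delta x^l)^T\Delta z^l+(x^{l-1}-x^j)^T\Delta z^l\Bigr).
\end{align*}
Both sums are positive by (\ref{diag}) and (\ref{off}). Lemma \ref{l2}, applied with $g^k=z^k$ for $0\le k\le K$, gives $f$.
\end{proof}

\subsection{The parametric function $\psi(t)=t^{r/2}$}

Now let $n\ge2$, let $r\ge2$ be real, and let $T$ be given by (\ref{T}). We denote by $\Theta(n,r)$ the supremum of the admissible parameters. We write $\beta=\sqrt{1-\theta}$, and $\bar w=w/\beta$ for the scaled vector after the update of $\mu$. By the inequality of arithmetic and geometric means, $T\ge1$ on $(0,\infty)$. On $[1,\infty)$, the function $T$ is nondecreasing and $T(w)\le w$.

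\begin{lemma}\label{l5}
Let $0<\eta<1$ and $M>1$, and put
\[
L=M-1-\log M,\qquad\bar\xi=-\log(1-\eta),\qquad W=\exp\bigl(2(\bar\xi+L)/r\bigr).
\]
Assume that
\begin{equation}\label{suff}
W\bigl(n\eta^2+(M-1)^2+2L(1+L)\bigr)\le r^2\bigl(1-M^{-2/r}\bigr).
\end{equation}
Then $\theta=1-\exp(-2\eta/r)$ is admissible, with a set $\mathcal N$ that is invariant for every convex $f$ and on which $w^2\le We_n$.
\end{lemma}

\begin{proof}
Put $\xi_i=r\log\bar w_i=r\log w_i+\eta$ and $\rho_i=(\xi_i-\bar\xi)^+$. Let $\mathcal N$ be the set of all $w>0$ such that
\begin{equation}\label{nb}
\sum_i(1-w_i^2)^+\le1-M^{-2/r},\qquad\max_i\rho_i\le L,\qquad\sum_i\rho_i\le\frac{L(1+L)}{1-\eta}.
\end{equation}
It contains $e_n$ because $\eta\le\bar\xi$, and $w_i^2\le\bar w_i^2\le W$ on it. Take $w\in\mathcal N$, and put
\[
\phi_i=1-\exp(-\xi_i),\qquad G(\xi)=\xi-1+\exp(-\xi),\qquad I=\{i:\xi_i<0\}.
\]

\emph{The components in $I$.} We have $\prod_{i\in I}\bar w_i^2\ge1-\sum_{i\in I}(1-\bar w_i^2)\ge M^{-2/r}$, so $\sum_{i\in I}|\xi_i|\le\log M$. The functions $(\exp t-1)^2$ and $G(-t)$ are convex and increasing on $[0,\infty)$ and vanish at $0$, so they are superadditive. Hence
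\begin{equation}\label{low}
\sum_{i\in I}\phi_i^2\le(M-1)^2,\qquad\sum_{i\in I}G(\xi_i)\le L .
\end{equation}

\emph{The other components.} For $i\notin I$, put $\zeta_i=(1-\eta)(1-\exp(-\rho_i))$. Then $0\le\phi_i\le\eta+\zeta_i$ and
\[
\frac{(1-\eta)\rho_i}{1+L}\le\zeta_i\le(1-\eta)\min\{1,\rho_i\}.
\]
In particular, $\phi_i^2\le\eta^2+2(1-\eta)\rho_i$. Together with (\ref{suff}), (\ref{nb}) and (\ref{low}), this gives
\[
\Gamma(\bar w)^2=\frac1{r^2}\sum_i\bar w_i^2\phi_i^2\le1-M^{-2/r}<1 .
\]

\emph{The new point.} Since $T\ge1$, Lemma \ref{l1}(i) shows that $x_+,z_+>0$ and that $w_+$ satisfies the first condition of (\ref{nb}). It also gives $w_+\le T(\bar w)$. Denoting the new values by primes, we have
\[
\xi_i'\le\xi_i+r\log(1-\phi_i/r)+\eta\le G(\xi_i)+\eta .
\]
For $i\in I$, this yields $\rho_i'\le G(\xi_i)$. For $i\notin I$, we use that $G$ increases on $[0,\infty)$ and that $G(\bar\xi+\rho_i)+\eta=\bar\xi+\rho_i-\zeta_i$. This yields
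\[
\rho_i'\le\rho_i-\zeta_i\le\Bigl(1-\frac{1-\eta}{1+L}\Bigr)\rho_i .
\]
With (\ref{low}), these bounds give the last two conditions of (\ref{nb}) for $w_+$.
\end{proof}

For the converse, we start from $w=e_n$ and use strikes. A coordinate that has not been struck before iteration $k$ is called \emph{untouched}. In that iteration it has $\bar w_i=\nu_k$, where
\[
\nu_0=1,\qquad\nu_{k+1}=T(\nu_k)/\beta .
\]
This sequence is nondecreasing, and $\nu_k\le\beta^{-k}$. We put $\phi_k=1-\nu_k^{-r}$ and $a_k=\Gamma(\bar w)^2/T(\nu_k)^2$, where $\bar w$ is taken in iteration $k$.

\begin{lemma}\label{l6}
Let $\theta$ be admissible, and put $\kappa=r(1-\beta)$.
\begin{enumerate}
\item[(i)] We have $\kappa<1$. If $0<\delta<1$ and $k=\lceil\delta^{-2}\rceil$, then $\phi_k\ge(1-\delta)\kappa$.
\item[(ii)] If $N\ge1$ coordinates are untouched in iteration $k$, then $N\phi_k^2/r^2\le a_k<1$.
\item[(iii)] If an untouched coordinate is struck in iteration $k$ and $N$ coordinates remain untouched, then
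\[
a_{k+1}\ge\frac{N\phi_{k+1}^2}{r^2}+\frac{1-a_k}{r^2}\Bigl(\nu_{k+1}^{-r}(1-a_k)^{-r/2}-1\Bigr)^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Strike the first coordinate forever. Since $\mathcal N$ is bounded, $\nu_k$ has a finite limit $\nu$. The equation $T(\nu)=\beta\nu$ reads $\kappa=1-\nu^{-r}$, so $\kappa<1$.

Suppose that $\phi_k<(1-\delta)\kappa$. Then, for all $j<k$,
\[
r\log\frac{\nu_{j+1}}{\nu_j}=r\log\frac{1-\phi_j/r}{1-\kappa/r}\ge\kappa-\phi_j\ge\delta\kappa .
\]
Summing gives $r\log\nu_k\ge\kappa/\delta$. But $r\log\nu_k=-\log(1-\phi_k)\le\phi_k/(1-\phi_k)<\kappa/\delta$, a contradiction.

(ii) Each untouched coordinate contributes $\nu_k^2\phi_k^2/r^2$ to $\Gamma(\bar w)^2$, and $T(\nu_k)\le\nu_k$. Striking such a coordinate must preserve positivity, so $a_k<1$.

(iii) In iteration $k+1$, the coordinate just struck has $\bar w_i=\nu_{k+1}\sqrt{1-a_k}$. Add its contribution to those of the untouched coordinates, and use $T(\nu_{k+1})\le\nu_{k+1}$.
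\end{proof}

\begin{theorem}\label{t4}
Let $\psi(t)=t^{r/2}$, with $r\ge2$ and $n\ge2$.
\begin{enumerate}
\item[(a)] For a suitable $\theta$ and every convex $f$, Algorithm \ref{algo} started in the set (\ref{nb}), with $M$ and $\eta$ as in the proof, keeps $x,z>0$ and stops after at most
\[
\biggl\lceil\frac32\max\Bigl\{r,\sqrt{\frac{rn}{\log r}}\Bigr\}\log\frac{2n\mu^0}\epsilon\biggr\rceil
\]
iterations.
\item[(b)] As $r\to\infty$, uniformly in $n$,
\[
\Theta(n,r)=(2+o(1))\min\Bigl\{\frac1r,\sqrt{\frac{\log r}{rn}}\Bigr\}.
\]
\item[(c)] For every fixed $r\ge2$, we have $\limsup_{n\to\infty}\sqrt n\,\Theta(n,r)\le\sqrt5-1<\sqrt2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\eta_0=\min\{1,\sqrt{r\log r/n}\}$.

(a) Take $M=r^{1/4}$ and $\eta=\eta_0/3$. From $L\le(M-1)^2/2$, $1+L\le M$ and $M-1\le M\log M$, we get
\[
(M-1)^2+2L(1+L)\le(M-1)(M^2-1)\le(M^3-M)\log M\le\tfrac25M^4\log M=\tfrac1{10}r\log r .
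\]
Also $2L/r\le(M-1)^2/M^4\le1/16$, so $W\le\frac32\exp(1/16)<2$. The left side of (\ref{suff}) is thus at most $2(\frac19+\frac1{10})r\log r<0.43\,r\log r$.

Since $\log r/(2r)<1/5$ and $1-\exp(-t)\ge t(1-t/2)$ for $t\ge0$, the right side of (\ref{suff}) is at least $0.45\,r\log r$. So Lemma \ref{l5} applies, and $(x^k)^Tz^k\le2n\mu^0\exp(-2k\eta/r)$. This gives the bound.

(b) Fix $0<\delta<1$. Take $M=\sqrt r$ and $\eta=(1-\delta)\eta_0$. As $r\to\infty$, we have $W\to1$ uniformly in $n$, and $(M-1)^2+2L(1+L)\le3r$. The right side of (\ref{suff}) is $(1+o(1))r\log r$. Hence (\ref{suff}) holds for large $r$, and $\Theta(n,r)\ge(2-2\delta-o(1))\eta_0/r$.

Conversely, let $\theta$ be admissible and $k=\lceil\delta^{-2}\rceil$. We claim that, for all $r$ above a bound that depends only on $\delta$,
\begin{equation}\label{claim}
(n-1)(1-\delta)^2\kappa^2<(1+\delta)r\log r .
\end{equation}
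Suppose not. Since $\kappa<1$, we have $n\ge4$ for large $r$. Strike coordinate $1$ in the first $k-1$ iterations, coordinate $2$ in iteration $k$, and coordinate $3$ in iteration $k+1$. By Lemma \ref{l6}(i) and (ii),
\[
a_k\ge(1+\delta)\frac{\log r}r .
\]
We have $\beta^r\ge(1-1/r)^r\ge1/4$, so $\nu_{j+1}^{-r}\ge c:=4^{-k-2}$ for $j=k,k+1$. For these $j$, Lemma \ref{l6}(iii) gives
\[
\sqrt{a_{j+1}}\ge\frac{c\exp\bigl((r-1)a_j/2\bigr)-1}r .
\]
For large $r$, the case $j=k$ yields $a_{k+1}\ge r^{-1+\delta/2}$. The case $j=k+1$ then yields
\[
\sqrt{a_{k+2}}\ge\frac{c\exp(r^{\delta/2}/4)-1}r>1 .
\]
Coordinate $4$ is still untouched, so this contradicts Lemma \ref{l6}(ii), and (\ref{claim}) is proved. As $\kappa<1$ and $\delta$ is arbitrary, we conclude that $\kappa\le(1+o(1))\eta_0$. Finally, $\theta\le2\kappa/r$.

(c) Strike coordinate $k$ in iteration $k$. We have $\phi_1=1-\beta^r$ and $n\phi_1^2/r^2\le a_1<1$, so $\sqrt n\,\theta$ is bounded over the admissible parameters. Consider a sequence of dimensions $n\to\infty$ and of admissible parameters with $\sqrt n\,\theta\to c$. By a diagonal argument, we may assume that $a_k\to\alpha_k\in[0,1]$ for each $k$.

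For fixed $k$, we have $\nu_{k+1}\to1$ and $(n-k)\phi_{k+1}^2/r^2\ge(n-k)\phi_1^2/r^2\to c^2/4$. Since $a_{k+1}<1$, Lemma \ref{l6}(iii) excludes $\alpha_k=1$. Passing to the limit and using Bernoulli's inequality, we find
\[
\alpha_{k+1}\ge\frac{c^2}4+\frac{1-\alpha_k}{r^2}\bigl((1-\alpha_k)^{-r/2}-1\bigr)^2\ge\frac{c^2}4+\frac{\alpha_k^2}{4(1-\alpha_k)} .
\]
With $t=1-\alpha_k$, this becomes
\[
4(\alpha_{k+1}-\alpha_k)\ge c^2-6+5t+\frac1t\ge c^2-(\sqrt5-1)^2 .
\]
The sequence $(\alpha_k)$ is bounded, so $c\le\sqrt5-1$.
\end{proof}

\begin{remark}
The starting points allowed in \cite{KMB}, which satisfy $\Gamma(w)<e^{-r}$, are covered by (a) at the cost of one more step. Indeed, $\|e_n-w\|\le r\Gamma(w)$ and $r^2e^{-2r}\le0.45\log r/r\le1-M^{-2/r}$. So one step with the target $\sqrt{\mu^0}e_n$ leads into the set (\ref{nb}).
\end{remark}

\section{General conclusion}\label{s5}

For $n\ge7$, the largest admissible update parameter over all transformations and all bounded neighborhoods is $\theta_n\sim\sqrt{2/n}$, and $\psi(t)=\sqrt t$ attains it. This justifies the preference for $r=1$ expressed in \cite{KMB} and extends it beyond the powers. Each fixed $r\ge2$, including the classical direction, is strictly worse in high dimension. For large $r$ and $n\ge r\log r$, the factor $e^{2r}$ in the iteration bound should be replaced by $(\frac12+o(1))\sqrt{r/\log r}$.

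These are statements about invariant neighborhoods and about runs on general convex objectives. They do not cover line searches or other rules that inspect the solution of the Newton system. Nor do they determine the largest $\theta$ for a run on one fixed linear or quadratic program, where consecutive Newton systems are coupled. That value may exceed $\theta_n$, and we leave it open.

\end{document}
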